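Claude

*Autonomous unpublished manuscript*

*Article*

# Steady Pseudo-Velocity Fields Reach Every Smooth Channel but Miss Some Planar Three-Interface Reservoirs

**Abstract:** Facies boundaries can be parameterized by transporting initial interfaces along a steady pseudo-velocity field. If the streamlines are fixed and the speed is constant along them, several such moves can be merged into one. We ask whether one move is still enough when the streamlines are free, so that interfaces may overhang and meander. For smooth disjoint interfaces that cross a planar strip, meet its walls transversally, and are moved by a common field tangent to the walls, the answer is yes exactly when there are at most two interfaces. With three interfaces, we give an explicit target that no steady flow of three straight lines approaches, in the Fréchet distance, closer than 1/36 of the width of the strip. The positive result is exact and holds in every dimension for deformations of flat layers that are graphs near the wall. In the same class, any number of interfaces can be reached by a vertical translation followed by one steady move. Thus, a Gaussian prior with full support on the velocity field can exclude an open set of planar reservoirs, and one extra scalar parameter removes this defect.

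**Keywords:** channelized reservoir; level set; pseudo-velocity; autonomous flow; support of the prior; Bayesian inverse problem

## 1. Introduction

Flow in a fluvial reservoir depends strongly on the position of the boundaries between sand and background. In a Bayesian treatment these boundaries are unknowns, and the prior decides which geometries the data are allowed to select. Geometric priors [1] and priors based on thresholding a Gaussian field [2] are two established choices. Mondal and Wei [3] use a third, which preserves the topology of the facies. They transport each initial interface along a random steady pseudo-velocity field and reduce the dimension by a Karhunen–Loève (K-L) expansion of that field.

Lemma 1 of [3] justifies the use of a single move. If all fields have the same streamlines and constant speed along them, then two consecutive moves can be replaced by one. The experiments in [3] use vertical streamlines, which produce only graphs, and the authors remark that the directions could also be random. Free streamlines allow meander loops. They also make it natural to move all interfaces with one field, which keeps the interfaces disjoint without conditioning. However, the fields then no longer commute, and the proof of the lemma does not apply.

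Steady fields are also a standard tool in image registration [4,5]. Palis [6] showed that a generic diffeomorphism is not the time-one map of such a field; see [7] for recent work on approximation by compositions of these maps. This does not decide our question, because an interface is a set and its points may be matched in any way. Positive results are known for finite point sets [8] and for probability measures [9], the latter with fields that need not be continuous. The closest work we know is that of Khanevsky [10], who constructs Hamiltonian isotopic curves on surfaces that are not related by any autonomous Hamiltonian flow. His obstructions use preservation of area, which is not required of a pseudo-velocity. We have not found the problem without that constraint treated in the literature.

In this article, we show that one smooth steady field reaches every configuration of one or two layered interfaces, in any dimension (Theorem 1). The interfaces are smooth and are graphs near the wall, but the initial and final ones may intersect in any way. The same holds for any number of interfaces if their displacements at one wall point are nonzero and change sign at most once (Theorem 2). It also holds for a single smooth body diffeomorphic to a ball (Theorem 3). In the plane, it fails for three or more interfaces, even approximately in the Fréchet distance (Theorem 4).

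Section 2 describes the model. Section 3 contains the positive results, and Section 4 the obstruction. Section 5 gives the consequences for the prior and posterior. Two technical lemmas are proved in Appendix A.

## 2. Interfaces and Pseudo-Velocity Fields

### 2.1. Configurations

Let $d\ge2$, let $D$ be the closed unit ball in $\mathbb R^{d-1}$, and let $\Omega=D\times\mathbb R$. We write points as $(x,y)$ and call $y$ the height. The *wall* is $\partial D\times\mathbb R$, and a *collar* is a set $\{1-\varepsilon<|x|\le1\}$. Smooth means $C^\infty$.

A *vertical map* is a diffeomorphism $(x,y)\mapsto(x,h(x,y))$ that is the identity for large $|y|$. A diffeomorphism of $\Omega$ is *admissible* if it agrees with a vertical map outside a compact subset of $\operatorname{int}\Omega$. Admissible maps form a group. A *configuration* of $s$ interfaces is a family

$$\alpha=(\alpha_1,\dots,\alpha_s),\qquad \alpha_i=G(D\times\{c_i\}),\qquad c_1<\dots<c_s,$$

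with $G$ admissible. It is *flat* if $G$ is the identity. We also write $\alpha$ for the union of the $\alpha_i$. A single channel is the case $s=2$.

Each $\alpha_i$ divides $\Omega$ into a part above it and a part below it. Over a collar it is a graph, whose height we denote by $\alpha_i(x)$. For $d=2$, the smooth Schoenflies theorem shows that every family of disjoint smooth embedded arcs from the left wall to the right wall is a configuration, provided the arcs meet the walls transversally and only at their ends.

Any two ordered families of $s$ smooth graphs over $D$ are related by a vertical map. To obtain it, interpolate linearly and integrate a time-dependent vertical field. If the families agree over a collar, the map can be taken to be the identity over a collar.

We compare families of interfaces by the Fréchet distance

$$\delta(\alpha,\beta)=\max_i\ \inf_h\ \sup_{z\in\alpha_i}|h(z)-z|_\infty ,$$

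where $h$ ranges over homeomorphisms from $\alpha_i$ to $\beta_i$.

### 2.2. One-Step Pairs

Let $W$ be the space of smooth, compactly supported vector fields on $\Omega$ that are tangent to the wall. For $w\in W$, the level set equation

$$\partial_t\psi+w\cdot\nabla\psi=0$$

transports the level sets of $\psi$ by the flow $\phi^w_t$. We call $(\alpha,\beta)$ a *one-step pair* if some $w\in W$ satisfies $\phi^w_1(\alpha_i)=\beta_i$ for every $i$. We use four elementary facts.

1. The relation is symmetric, since $w$ can be replaced by $-w$.
2. It is preserved when one admissible map is applied to both configurations. We may therefore flatten either of them.
3. Any complete smooth field tangent to the wall may be used, since it can be cut off away from the compact set swept out by $\alpha$.
4. If a one-step pair lies in a slab $\{a<y<b\}$, where $-\infty\le a<b\le\infty$, then $w$ can be chosen with compact support in that slab. To see this, conjugate by an increasing diffeomorphism $\mathbb R\to(a,b)$ that fixes all heights occurring in the pair.

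## 3. Configurations Reached in One Step

**Theorem 1.** *Let $d\ge2$ and $s\le2$. Any two configurations of $s$ interfaces form a one-step pair.*

**Theorem 2.** *Let $d\ge2$, and let $\alpha,\beta$ be configurations of $s\ge1$ interfaces. Suppose that, at some $x\in\partial D$, the numbers*

$$\beta_1(x)-\alpha_1(x),\ \dots,\ \beta_s(x)-\alpha_s(x)$$

*are nonzero and change sign at most once. Then $(\alpha,\beta)$ is a one-step pair.*

Let $e_y$ be the vertical unit vector. For large $t$, the pair $(\alpha+te_y,\beta)$ satisfies the hypothesis of Theorem 2. This gives the following corollary.

**Corollary 1.** *For all $d\ge2$ and $s\ge1$, any configuration of $s$ interfaces can be carried to any other by a vertical translation followed by one steady move.*

### 3.1. A Sufficient Condition

We will construct a diffeomorphism $f$ with $f(\alpha)=\beta$ that differs from a time-one map only on a compact set. If iteration of $f$ carries this set off the interfaces, then the difference can be removed by conjugation. The device is related to the displacement arguments used for diffeomorphism groups [11].

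**Lemma 1.** *Let $g$ be the time-one map of a complete smooth field $v$ tangent to the wall. Let $f$ be a diffeomorphism of $\Omega$ with $f(\alpha_i)=\beta_i$ for all $i$, and suppose that $f=g$ outside a set $K$. If $f^n(K)\cap\alpha=\emptyset$ for some $n$, then $(\alpha,\beta)$ is a one-step pair.*

**Proof.** The map $f^ngf^{-n}$ is the time-one map of the field $(f^n)_*v$. If $z\in\alpha$, then $f^{-n}(z)\notin K$, so $f^ngf^{-n}(z)=f(z)$. ∎

**Proposition 1.** *Let $\beta$ be flat, with heights $c_1<\dots<c_s$, and let $\alpha$ be a configuration of $s$ interfaces. Let $\tau(y)=(\xi(y),y)$, where $\xi:[c_1,c_s]\to\operatorname{int}D$ is continuous. Suppose that for some index $\ell$:*

- *(T1) $\tau([c_i,c_s])$ lies strictly above $\alpha_i$ for every $i<\ell$;*
- *(T2) $\tau([c_1,c_i])$ lies strictly below $\alpha_i$ for every $i>\ell$;*
- *(T3) $\tau(c_\ell)\notin\alpha_\ell$.*

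*Then $(\alpha,\beta)$ is a one-step pair.*

**Proof.** The conditions are open, so we may assume that $\xi$ is smooth. Extend it smoothly to $\mathbb R$, with values in a compact subset of $\operatorname{int}D$.

*Step 1: the wall.* Lemma A2 gives a complete smooth field, tangent to the wall, whose time-one map $g(x,y)=(g_1(x),g_2(x,y))$ has the following properties:

- (a) $|g_1(x)|=\sigma(|x|)$, where $\sigma$ is continuous and increasing, and $\sigma(R)<R$ for $0<R<1$;
- (b) $g_2$ is increasing in $y$, and $g_2(x,y)=y\mp1$ when $\pm y$ is large;
- (c) the graphs $g^{-1}(\beta_i)$ agree with $\alpha_i$ over a collar.

Write $\alpha=G(\beta)$, where $G$ agrees with a vertical map $G_0$ outside a compact subset of $\operatorname{int}\Omega$. The map $G_0G^{-1}$ carries $\alpha$ to graphs that agree with $g^{-1}(\beta)$ over a collar. Composing it with a vertical map, we obtain a diffeomorphism $F$, compactly supported in $\operatorname{int}\Omega$, such that $gF(\alpha_i)=\beta_i$.

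Put $Z(R,Y)=\{|x|\le R,\ |y|\le Y\}$. Choose a box $Z=Z(R_0,Y_0)$ containing the support of $F$, with $\sup|\xi|<R_0<1$ and $Y_0>1+\max|c_i|$, such that the formula in (b) holds for $|y|\ge Y_0$. Call $Z(R,Y)$ *large* if $R_0\le R<1$ and $Y\ge Y_0$. The map $F$ preserves each large box, and $g$ maps it into $Z(\sigma(R),Y-1)$.

*Step 2: the map $f$.* Choose a smooth function $\mu$ on $\mathbb R$ that vanishes exactly at $c_1,\dots,c_s$, is nonnegative below $c_\ell$, and is nonpositive above $c_\ell$. Choose a smooth $\chi\ge0$, compactly supported in $\operatorname{int}\Omega$, with $\chi=1$ on $Z$. Let $C_t$ be the time-$t$ map of $\chi\cdot(0,\mu(y))$ followed by the time-$t$ map of $\chi\cdot(\xi(y)-x,0)$.

For $t\ge0$, both maps preserve every $\beta_i$ and send every large box into itself. If $m_t$ is the flow of $\mu$, then on $Z$

$$C_t(x,y)=\big(\xi(m)+e^{-t}(x-\xi(m)),\ m\big),\qquad m=m_t(y). \tag{1}$$

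Set $f=C_t\circ g\circ F$. Then $f(\alpha_i)=\beta_i$, and $f=g$ outside the compact set

$$K=\operatorname{supp}F\cup g^{-1}(\operatorname{supp}\chi)\subset\operatorname{int}\Omega .$$

Moreover, $f$ maps a large box $Z(R,Y)$ into $Z(\max\{R_0,\sigma(R)\},\max\{Y_0,Y-1\})$. Hence $f(Z)\subset Z$, and $f^n(K)\subset Z$ for large $n$. By Lemma 1, it remains to choose $t$ so that $f^s(Z)$ misses $\alpha$.

*Step 3: the choice of $t$.* Let $V$ be the closed $\eta$-neighborhood of $\tau([c_1,c_s])$ in $Z$. By (T1)–(T3), for small $\eta$:

- $V_i^+=V\cap\{y\ge c_i-\eta\}$ lies strictly above $\alpha_i$ for $i<\ell$;
- $V_i^-=V\cap\{y\le c_i+\eta\}$ lies strictly below $\alpha_i$ for $i>\ell$;
- $V_\ell^+\cap V_\ell^-$, defined by the same formulas, misses $\alpha$.

By compactness, there is $\varepsilon>0$, independent of $t$, such that

$$gF(V_i^+)\subset\{y\ge c_i+\varepsilon\}\quad(i<\ell),\qquad gF(V_i^-)\subset\{y\le c_i-\varepsilon\}\quad(i>\ell).$$

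As $t\to\infty$, the interval $m_t([-Y_0,Y_0])$ shrinks to $[c_1,c_s]$. By (1), we can therefore choose $t$ so large that $C_t(Z)\subset V$ and

$$m_t(c_i+\varepsilon)\ge c_{i+1}-\eta\quad(i<\ell),\qquad m_t(c_i-\varepsilon)\le c_{i-1}+\eta\quad(i>\ell).$$

Then $f(Z)\subset V=V_1^+=V_s^-$. Since $m_t$ is increasing, $f(V_i^+)\subset V_{i+1}^+$ for $i<\ell$, and $f(V_i^-)\subset V_{i-1}^-$ for $i>\ell$. Each of these two families of sets is nested, so $f^s(Z)\subset V_\ell^+\cap V_\ell^-$. ∎

### 3.2. Proofs of Theorems 1 and 2

Fix a collar over which the maps that flatten $\alpha$ and $\beta$ are both vertical.

**Proof of Theorem 2.** After exchanging $\alpha$ and $\beta$ if necessary, the first $\ell\ge1$ differences are positive and the rest are negative. The same signs occur at a nearby point $x_0\in\operatorname{int}D$ of the collar, and flattening $\beta$ does not change them. Apply Proposition 1 with $\xi\equiv x_0$. ∎

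**Proof of Theorem 1.** If $\alpha_i\ne\beta_i$, then $\beta_i$ has a point off the wall that is not on $\alpha_i$. Indeed, otherwise $\beta_i\cap\operatorname{int}\Omega$ would be open and closed in the connected hypersurface $\alpha_i\cap\operatorname{int}\Omega$.

For $s=1$, either $\alpha=\beta$, or we flatten $\beta$ and apply Proposition 1 with $\tau$ equal to such a point.

Let $s=2$. If $\alpha_i=\beta_i$ for some $i$, flatten $\beta$ and move the other interface by a field supported on one side of $\beta_i$, using the case $s=1$ and fact 4 of Section 2.2. So assume that $\alpha_1\ne\beta_1$ and $\alpha_2\ne\beta_2$.

We claim that, after possibly exchanging the configurations and then flattening $\beta$, there is a path in $\operatorname{int}\Omega$ from $\beta_1$ to $\beta_2$ that has nondecreasing height and lies strictly above $\alpha_1$. If $\alpha_1(x_0)\ne\beta_1(x_0)$ at some interior point $x_0$ of the collar, arrange that $\beta_1(x_0)>\alpha_1(x_0)$ and take a vertical segment.

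Otherwise, $\alpha_1$ and $\beta_1$ agree over the collar. Fix an interior point $x_0$ of the collar, and let $U$ be the relative interior of $\alpha_1\cap\beta_1$ in $\beta_1$. Starting over $x_0$, follow a path in $\beta_1\cap\operatorname{int}\Omega$ toward a point not on $\alpha_1$, and stop at its first point $p\notin U$. This path lies in both hypersurfaces. Along it, including at $p$, they have the same tangent plane and the same upper side. Near $p$, they are graphs over this plane that differ arbitrarily close to $p$. After a possible exchange, $\beta_1$ has points strictly above $\alpha_1$ arbitrarily close to $p$.

Now flatten $\beta$, and write $p=(x_1,c_1)$. For small $\eta\in(0,c_2-c_1)$, the path raised by $\eta$ lies strictly above $\alpha_1$. Taking $\eta$ small and then a small ball $N$ about $x_1$, we may also assume that $\alpha_1$ meets $N\times[c_1-\eta,c_1+\eta]$ in a graph $y=u(x)$ with $|u-c_1|<\eta$. Choose $q\in N$ with $u(q)<c_1$. Go vertically from $(q,c_1)$ to $(q,c_1+\eta)$, then horizontally to $(x_1,c_1+\eta)$, then back along the raised path to $(x_0,c_1+\eta)$, and finally vertically to $(x_0,c_2)$. This proves the claim.

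If the endpoint lies on $\alpha_2$, continue along a segment in $\beta_2$ toward an interior point not on $\alpha_2$. The maximal initial piece of this segment contained in $\alpha_2$ is compact and strictly above $\alpha_1$. Going slightly further, we reach a point off $\alpha_2$ while staying strictly above $\alpha_1$.

Write the resulting path as $(x(t),y(t))$, $0\le t\le1$, and replace $y(t)$ by

$$(1-\varepsilon)y(t)+\varepsilon\big(c_1+t(c_2-c_1)\big).$$

The height is now strictly increasing, and the endpoints are unchanged. For small $\varepsilon$, the path satisfies the hypotheses of Proposition 1 with $\ell=2$. ∎

### 3.3. A Single Lens

The same method applies to an isolated body. We use the disc theorem [12]: two orientation-preserving smooth embeddings of the closed $d$-ball into a connected oriented $d$-manifold without boundary differ by a compactly supported, orientation-preserving diffeomorphism.

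**Theorem 3.** *Let $A,B\subset\mathbb R^d$, $d\ge2$, be smoothly embedded closed $d$-balls. Then $\phi_1^w(A)=B$ for some smooth, compactly supported field $w$.*

**Proof.** By symmetry, we may assume that $A\not\subset B$. Work in $S^d=\mathbb R^d\cup\{\infty\}$. By the disc theorem, we may assume that $A$ is round and that $B=G(A)$ for an orientation-preserving diffeomorphism $G$.

Let $O$ be the component of $S^d\setminus(A\cup B)$ containing $\infty$. There is a point $p\in\partial O\setminus B$, since otherwise $O=S^d\setminus B$ and $A\subset B$. Then $p\in\partial A$. The set $\partial B\setminus\partial A$ is nonempty and open in $\partial B$, so it contains a point $q\ne G(p)$. Take small disjoint closed round balls $P$ and $Q$, centered at $p$ and $q$, such that

$$P\cap B=\emptyset,\qquad P\setminus A\subset O,\qquad Q\cap\partial A=\emptyset .$$

Let $Q'$ be a smaller closed ball concentric with $Q$.

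Let $m$ be a Möbius dilation with repelling point $p$ and attracting point $G^{-1}(q)$. Both points lie on $\partial A$, so $m(A)=A$. If the dilation is strong enough, $f_0=Gm$ maps $S^d\setminus\operatorname{int}P$ into $\operatorname{int}Q'$. Hence $f_0^{-1}(P)\subset P$, and Brouwer's theorem gives a fixed point $o\in P$. Since $o\notin B=f_0(A)$, we have $o\notin A$, so $o\in O$.

In a stereographic chart containing $Q$, let $h$ be a contracting homothety, centered in $f_0(\operatorname{int}Q)$, with $h(Q')\subset f_0(\operatorname{int}Q)$. By the disc theorem, $f_0^{-1}h|_{Q'}$ extends to a diffeomorphism $J$ supported in $\operatorname{int}Q$. The map $f=f_0J$ satisfies

$$f(A)=B,\qquad f(B)\subset Q',\qquad f(o)=o,\qquad f=h\ \text{ on }Q'.$$

On $Q'$, the homothety is the time-one map of a smooth field $v$ supported in $Q$. Since $f^2(A)\subset Q'$, the map $f^{-2}\phi_1^vf^2$ agrees with $f$ on $A$. Its generating field is supported in $f^{-2}(Q)$, so it vanishes near $o$. Finally, conjugate by a diffeomorphism supported in $O$ that takes $o$ to $\infty$. ∎

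## 4. An Obstruction for Three Interfaces

A *continuous flow* is a continuous action $(\phi_t)$ of $\mathbb R$ on $\Omega$. This includes the flow of any bounded Lipschitz field tangent to the wall.

**Theorem 4.** *Let $d=2$ and $s\ge3$. For every configuration $\alpha^0$ of $s$ interfaces, there are a configuration $\alpha^\dagger$ and $\varepsilon>0$ such that every continuous flow satisfies*

$$\delta\big(\phi_1(\alpha^0),\alpha^\dagger\big)\ge\varepsilon .$$

The model for the proof is the fact that a surface diffeomorphism with a transverse heteroclinic point between saddles cannot be embedded in a flow [13]. We must force a comparable orbit for every possible matching of the interfaces. We produce it by a path-crossing argument of the kind used for topological horseshoes [14]. We then use the isolation argument that relates invariant sets of a flow to those of its time-one map [15].

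### 4.1. The Example

Rescale so that $\Omega=[-9,9]\times\mathbb R$. Let $\beta_1,\beta_2,\beta_3$ be the lines at heights $-6,0,6$. Let $\gamma_2$ be the union of the polygonal arc

$$(-9,4),\ (1,4),\ (1,-2),\ (4,-2),\ (4,7),\ (5,7),\ (5,-3),\ (0,-3),\ (0,0)$$

and its image under $z\mapsto-z$. Let $\gamma_3$ be the polygonal arc

$$(-9,5),\ (2,5),\ (2,-1),\ (3,-1),\ (3,8),\ (9,8),$$

and let $\gamma_1=-\gamma_3$. These are three disjoint simple arcs, ordered from bottom to top.

Their displacements from $\beta$ are $(-2,4,-1)$ on the left wall and $(1,-4,2)$ on the right wall. The example therefore also shows that Theorem 2 fails if two sign changes are allowed.

**Proposition 2.** *For every continuous flow, $\delta(\phi_1^{-1}(\beta),\gamma)\ge1/2$.*

Write $\phi=\phi_1$ and $\alpha=\phi^{-1}(\beta)$, and suppose that $\delta(\alpha,\gamma)<1/2$. The flow preserves each wall and each end of the strip. Fix homeomorphisms $\gamma_i\to\alpha_i$ that move points by less than $1/2$. Let $a\in\alpha_2$ correspond to the origin of $\gamma_2$.

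The point $a$ divides $\alpha_2$ into a closed arc $\alpha'$ starting on the left wall and a closed arc $\alpha''$ ending on the right wall. Likewise, put $\beta'=[-9,0]\times\{0\}$ and $\beta''=[0,9]\times\{0\}$. The families $\beta$ and $\gamma$ are invariant under $z\mapsto-z$. Conjugating by this map if necessary, we may assume that $\phi(a)\in\beta'$. Since $\phi:\alpha_2\to\beta_2$ preserves order,

$$\phi(\alpha')\subset\beta',\qquad\phi^{-1}(\beta'')\subset\alpha''. \tag{2}$$

This reduction is the only use of $\alpha_1$ and $\beta_1$.

Let $B=[-9,9]\times[0,6]$, and let $A=\phi^{-1}(B)$ be the closed region between $\alpha_2$ and $\alpha_3$. With $\rho(x,y)=\max\{x-1,y-4\}$, define

$$L=A\cap B\cap\{-\tfrac12\le\rho\le\tfrac32\},\qquad R=A\cap B\cap\{x\ge\tfrac92\}.$$

**Lemma 2.**

*(i) The sets $L$ and $R$ are disjoint, compact, and relatively open in $A\cap B$. Both miss $\alpha''$ and $\beta'$. The set $L$ misses $\beta_3$ and the right wall, and $R$ misses $\alpha_3$ and the left wall.*

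*(ii) Every path in $B$ from $\beta'$ to $\beta_3$ has a subpath in $L$ from $\alpha'$ to $\alpha_3$.*

*(iii) Every path in $A$ from $\alpha''$ to $\alpha_3$ has a subpath in $R$ from $\beta''$ to $\beta_3$.*

**Proof.** Consider the polygonal arcs

$$\Pi_-:\ (-9,\tfrac72),\ (\tfrac12,\tfrac72),\ (\tfrac12,-\tfrac52),\ (\tfrac92,-\tfrac52),\ (\tfrac92,6),$$

$$\Pi_+:\ (-9,\tfrac{11}2),\ (\tfrac52,\tfrac{11}2),\ (\tfrac52,0).$$

The arc $\Pi_-$ stays at distance at least $1/2$ from $\gamma_2$, so it misses $\alpha_2$. It starts below $\alpha_2$ and therefore lies strictly below it. In the same way, $\Pi_+$ lies strictly above $\alpha_3$. Thus both arcs miss $A$.

Within $B$, the sets $\{\rho=-\frac12\}$ and $\{x=\frac92\}$ lie in $\Pi_-$, and $\{\rho=\frac32\}=\Pi_+$. This gives relative openness. The coordinates of $\gamma$ give

$$\alpha''\subset\{x<\tfrac12,\ y<\tfrac72\}\cup\{y<-\tfrac72\}, \tag{3}$$

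$$\alpha_3\subset\{x<\tfrac52,\ y>\tfrac92\}\cup\{\tfrac32<x<\tfrac72,\ y>-\tfrac32\}\cup\{y>\tfrac{15}2\}. \tag{4}$$

Also $\rho\le-1$ on $\beta'$, $\rho\ge2$ on $\beta_3$, and $x\le\frac52$ on $L$. The rest of (i) follows.

A path as in (ii) has a subpath in $\{-\frac12\le\rho\le\frac32\}$ from $\Pi_-$ to $\Pi_+$. This subpath starts below $\alpha_2$ and ends above $\alpha_3$. Take its first visit to $\alpha_3$ and its last earlier visit to $\alpha_2$. The piece between them lies in $L$, and by (i) it starts on $\alpha'$.

For (iii), let $Q=[\frac92,9]\times[0,6]$. The complement of $\Pi_-\cup Q$ has a lower and an upper component. By (3) and (4), the lower one contains $\alpha''$ and the upper one contains $\alpha_3$. A path in $A$ avoids $\Pi_-$. It can therefore leave the lower component only through the bottom side of $Q$, and enter the upper one only through the top side. Between its first visit to the top side and its last earlier visit to the bottom side, it lies in $Q\cap A=R$. ∎

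### 4.2. An Orbit That No Flow Can Have

**Proof of Proposition 2.** Define the compact sets

$$K^+=\{z\in A:\phi^n(z)\in L\text{ for all }n\ge1\},\qquad K^-=\{z:\phi^{n}(z)\in R\text{ for all }n\le0\}.$$

*Step 1: $K^+\cap K^-\ne\emptyset$.* Take a path in $A$ from $\alpha'$ to $\alpha_3$. By (2), its image runs in $B$ from $\beta'$ to $\beta_3$. By Lemma 2(ii), the image has a subpath in $L$ from $\alpha'$ to $\alpha_3$, to which the argument applies again. This produces nested compact parameter intervals, so the original path meets $K^+$. In the same way, Lemma 2(iii) and (2) show that every path in $A$ from $\alpha''$ to $\alpha_3$ meets $K^-$.

Regard the disc $A$ as a square whose sides, in cyclic order, are

$$\alpha',\qquad\alpha'',\qquad E_r,\qquad\alpha_3\cup E_l,$$

where $E_r$ and $E_l$ are its intersections with the right and left walls. The walls are invariant, so $K^+$ misses $E_r$ and $K^-$ misses $E_l$. A path ending on a wall can be continued along that wall to $\alpha_3$. Hence $K^+$ meets every path from the first side to the third, and $K^-$ meets every path from the second side to the fourth.

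Put $u^+(z)=-\operatorname{dist}(z,K^+)$ if $z$ can be joined to $\alpha'$ in $A\setminus K^+$, and $u^+(z)=\operatorname{dist}(z,K^+)$ otherwise. This function is continuous on $A$, nonpositive on the first side, and nonnegative on the third. Define $u^-$ in the same way from $K^-$ and $\alpha''$. By the Poincaré–Miranda theorem, $u^+$ and $u^-$ have a common zero. Thus $K=K^+\cap K^-$ is nonempty.

*Step 2: isolation.* Let $I$ be the set of points whose full $\phi$-orbit lies in $L\cup R$ and never steps from $L$ to $R$. It is compact, satisfies $\phi(I)=I$, and contains $K$.

If $z\in I\cap\alpha_2$, then $z\in\alpha'$, so $\phi(z)\in\beta'$. This is impossible by Lemma 2(i). If $z\in I\cap\alpha_3$, then $z\in L$, so $\phi(z)\in L\cap\beta_3$, which is also impossible. Thus $I$ misses $\alpha_2$ and $\alpha_3$. By invariance, it also misses $\beta_2$ and $\beta_3$.

It follows that $I$ lies in the interior of $A\cap B$ relative to $\Omega$. By Lemma 2(i) and compactness, there is $\eta>0$ such that the $\eta$-neighborhoods in $\Omega$ of $I\cap L$ and $I\cap R$ lie in $L$ and $R$, respectively.

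*Step 3: the contradiction.* For small $|t|$, the map $\phi_t$ moves every point of $I$ by less than $\eta$. Since $\phi^n\phi_t=\phi_t\phi^n$, Step 2 gives $\phi_t(K)\subset K$. Taking $t=1/N$ for large $N$ and iterating, we obtain $\phi(K)\subset K\subset R$. But $\phi(K)\subset L$, and $K$ is nonempty. ∎

**Proof of Theorem 4.** Choose an admissible $G$ that takes $\alpha^0$ to the lines at heights $-6,0,6$ and, if $s>3$, $10,11,\dots$. Round the corners of $\gamma$, changing it by less than $1/4$ in $\delta$, and add these further lines. Call the resulting configuration $\tilde\gamma$, and put $\alpha^\dagger=G^{-1}(\tilde\gamma)$.

Proposition 2, applied to the flow $G\phi_{-t}G^{-1}$, gives $\delta(G\phi_1(\alpha^0),\tilde\gamma)\ge1/4$. Since $G$ is Lipschitz, the theorem follows. ∎

## 5. Support of the Prior and the Posterior

Let $X$ be the completion of $W$ in the norm $\sup(|w|+|Dw|)$. Let $w$ be a centered Gaussian element of $X$ with full support. Let $w_M$ be the partial sums of a series expansion that converges to $w$ almost surely in $X$, for example a K-L expansion with this property.

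Fix an initial configuration $\alpha$. The *one-step prior* is the law of $\phi_1^w(\alpha)$. The *shifted prior* is the law of $\phi_1^w(\alpha+Te_y)$, where $T$ is an independent nondegenerate Gaussian variable. We say that a law *charges* $\beta$ if every $\delta$-ball about $\beta$ has positive probability.

**Corollary 2.** *Let $d\ge2$.*

*(i) If $s\le2$, the one-step prior charges every configuration.*

*(ii) For any $s$, it charges every $\beta$ whose $s$ heights agree with those of $\alpha$ at some point of $\partial D$.*

*(iii) For any $s$, the shifted prior charges every configuration.*

*(iv) If $d=2$ and $s\ge3$, there is a $\delta$-ball about some configuration that has probability zero under the one-step prior, whatever the law of $w$ on $X$.*

*In (i)–(iii), the probability of each fixed ball stays bounded away from zero for large $M$ when $w$ is replaced by $w_M$. Statements (i)–(iv) also hold for every posterior obtained from a strictly positive integrable likelihood.*

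**Proof.** By Gronwall's inequality, $\delta(\phi_1^w(\alpha+Te_y),\beta)$ is continuous in $(w,T)$. So, for either prior, it is enough to find one parameter value that lands in a given open ball. For (i), use Theorem 1. For (ii), apply Theorem 2 to $\beta+\varepsilon e_y$ with small $\varepsilon>0$. For (iii), use Corollary 1. Statement (iv) is Theorem 4.

The assertion about $w_M$ follows from Fatou's lemma, because the events concerned are open. A posterior with a strictly positive likelihood has the same null sets as the prior. ∎

The experiments in [3] initialize the sampler with straight lines joining the known ends of the true boundaries. By (ii), taking those lines as $\alpha$ places the true configuration in the support of the one-step prior for any number of interfaces. In case (iv), no amount of data makes the posterior concentrate, in the Fréchet distance, at the center of the excluded ball.

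The obstruction concerns the shape of the interfaces and is not detected by volume. A vertical map supported over a small neighborhood of one wall point can lift all the $\beta_i$ above $\alpha_s$ there. The modified configuration is reached in one step by Theorem 2, and its facies differ from those of $\beta$ on a set of arbitrarily small volume.

## 6. Conclusions

In the plane, the one-step property of [3] extends to a common field with free streamlines exactly when there are at most two interfaces. For three or more interfaces it fails on an open set, and a preliminary vertical translation restores it. The positive results hold in every dimension for the configurations of Section 2.1.

The constructions give no useful bound on the size of the field, and hence no rate for the number of K-L terms needed. We also have not determined whether one step always suffices when $d\ge3$ and $s\ge3$. The proof of Theorem 4 uses the order of points along a curve in (2), and this has no direct analogue for surfaces.

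## Appendix A

Here we construct the flow near the wall used in Proposition 1. The first lemma solves the problem on the wall itself.

**Lemma A1.** *Let $a_1<\dots<a_s$ be smooth functions on $\partial D$, and let $c_1<\dots<c_s$. There is a smooth function $b$ on $\partial D\times\mathbb R$, equal to $\mp1$ for large $\pm y$, such that the time-one map $h_\theta$ of $\dot y=b(\theta,y)$ takes $a_i(\theta)$ to $c_i$ for all $i$ and $\theta$.*

**Proof.** Let $I_i(\theta)$ be the closed interval with ends $a_i(\theta)$ and $c_i$. Call a smooth $b$ a *solution* over an open subset of $\partial D$ if, for every $\theta$ in that set and every $i$:

1. when $a_i(\theta)\ne c_i$, the function $b(\theta,\cdot)$ has no zero on $I_i(\theta)$ and $\int_{a_i(\theta)}^{c_i}dy/b(\theta,y)=1$;
2. when $a_i(\theta)=c_i$, we have $b(\theta',y)=c_i-a_i(\theta')$ for $(\theta',y)$ near $(\theta,c_i)$.

We first find a solution near a given $\theta_0$. Group the indices according to whether $c_i-a_i(\theta_0)$ is positive, negative, or zero. Because both sequences increase, intervals from different groups are disjoint.

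For the positive group, choose an increasing piecewise linear homeomorphism $h$ of $\mathbb R$ with $h(y)>y$ and $h(a_i(\theta_0))=c_i$. It is conjugate to the unit translation. Hence there is a strictly increasing function $t$ with $t(c_i)=t(a_i(\theta_0))+1$. Only finitely many values are prescribed, so we may take $t$ smooth with $t'>0$.

The indicators of these intervals are linearly independent, since their left ends are distinct. Choose smooth $e_j$ with $\int_{I_i(\theta_0)}e_j=\delta_{ij}$. For $\theta$ near $\theta_0$, a linear system determines small smooth coefficients $\varepsilon_j(\theta)$ such that $u=t'+\sum_j\varepsilon_je_j$ has integral $1$ over each $I_i(\theta)$. Near these intervals $u>0$, and we put $b=1/u$.

Treat the negative group symmetrically. For the zero group, put $b=c_i-a_i(\theta)$ near $c_i$. Any smooth extension is a solution near $\theta_0$.

Now take finitely many local solutions $b_k$ and a subordinate partition of unity $\chi_k$ on $\partial D$. Near a point of an interval of type 1, the relevant $b_k$ have the same strict sign, and we set $b=(\sum_k\chi_k/b_k)^{-1}$. Near a point of type 2, they coincide, and we take their common value. The two definitions agree where both apply, and the integrals remain equal to $1$. This defines $b$ smoothly near the compact set $\{(\theta,y):y\in\bigcup_iI_i(\theta)\}$. Extend it with the required values for large $|y|$. ∎

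**Lemma A2.** *Let $\beta$ be flat and let $\alpha$ be a configuration with the same number of interfaces. There is a complete smooth field, tangent to the wall, whose time-one map $g(x,y)=(g_1(x),g_2(x,y))$ satisfies (a)–(c) in the proof of Proposition 1.*

**Proof.** Near the wall, use the coordinates $\theta=x/|x|$ and $r=1-|x|$. Write $\alpha_i$ as $y=a_i(\theta,r)$, and extend $a_i$ smoothly to small negative $r$. Let $b$ and $h_\theta$ be given by Lemma A1 for $a_i(\theta,0)$ and the heights $c=(c_1,\dots,c_s)$ of $\beta$.

Choose smooth compactly supported functions $\omega_i$ with $\omega_i(c_j)=\delta_{ij}$. For $z\in\mathbb R^s$ near $c$, the map

$$P_z(y)=y+\sum_i(z_i-c_i)\omega_i(y)$$

is a diffeomorphism of $\mathbb R$ with $P_z(c_i)=z_i$. Define

$$\Psi_i(\theta,r,z)=h_\theta\big(P_z(a_i(\theta,r))\big),$$

so that $\Psi(\theta,0,c)=c$. Fix $\lambda>1$ with $\lambda>\sup_\theta\|\partial_z\Psi(\theta,0,c)\|$. We claim that, for small $r$, there is a smooth function $z(\theta,r)$ with

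$$z(\theta,0)=c,\qquad z(\theta,\lambda r)=\Psi\big(\theta,r,z(\theta,r)\big). \tag{A1}$$

We use Irwin's sequence-space method for invariant manifolds [16]. For $\zeta=(\zeta_n)_{n\ge0}\in\ell^\infty(\mathbb R^s)$, consider the equations

$$\zeta_n=\lambda^n\Big[\Psi\big(\theta,\lambda^{-n-1}r,\ c+\lambda^{-n-1}\zeta_{n+1}\big)-c\Big],\qquad n\ge0. \tag{A2}$$

The right side equals

$$\lambda^{-1}\int_0^1D_{r,z}\Psi\big(\theta,u\lambda^{-n-1}r,\ c+u\lambda^{-n-1}\zeta_{n+1}\big)\,(r,\zeta_{n+1})\,du .$$

It is therefore a smooth map of $(\theta,r,\zeta)$ into $\ell^\infty$. At $r=0$, $\zeta=0$, it vanishes and its $\zeta$-derivative has norm less than $1$. The implicit function theorem and compactness of $\partial D$ give a unique small solution $\zeta(\theta,r)$, smooth in $(\theta,r)$.

The sequence $(\lambda^{-1}\zeta_{n+1})_n$ solves (A2) with $r/\lambda$ in place of $r$. By uniqueness, $\zeta_0(\theta,r/\lambda)=\lambda^{-1}\zeta_1(\theta,r)$. The equation for $n=0$ now shows that $z=c+\zeta_0$ satisfies (A1).

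Cut off $z-c$ outside a small collar, keeping it small, and define the vertical map $H(x,y)=(x,P_{z(x)}(y))$. Extend $b$ smoothly to $\Omega$ so that it is independent of $r$ over a collar and equals $\mp1$ for large $\pm y$. Choose a smooth $\kappa$, positive on $[0,1)$ and constant near $0$, with $\kappa(R)=(\log\lambda)(1-R)/R$ near $R=1$. Let $g_0$ be the time-one map of the complete field

$$\big(-\kappa(|x|)\,x,\ b(x,y)\big).$$

Near the wall, $g_0(\theta,r,y)=(\theta,\lambda r,h_\theta(y))$.

The conjugate $g=H^{-1}g_0H$ is the time-one map of a complete smooth field tangent to the wall, and it satisfies (a) and (b). By (A1), for small $r$ it maps $(\theta,r,a_i(\theta,r))$ to $(\theta,\lambda r,c_i)$. This is (c). ∎
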